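# Combining Learners Requires Refutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine that refutes the inputs it cannot identify can pass them on to any other machine. We prove converses of this observation, and use them to determine which classes escape the non-union theorem of inductive inference. A class of recursive functions can be added to every learnable class, relative to every oracle, iff it has both a reliable learner and a confident learner. If the other learner may use a hypothesis space of its own, the exact condition is that some learner for the class either identifies or, in the limit, refutes each input. The latter condition also characterizes the classes of r.e. languages that can be added effectively to every learner from texts. The oracles in the first result cannot be dropped: without them the problem is $\Pi_5$-complete, and even its effective version does not imply reliability.

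## 1 Introduction

In Gold's model [Gol67], a machine reads the values of a recursive function, or a text for an r.e. language, and outputs hypotheses. It succeeds if these converge to a correct program. The resulting criteria are called **Ex** and **TxtEx**. A basic limitation of the model is that two learners cannot always be replaced by one. The self-describing functions are learnable, and so are the functions of finite support, but the union of these classes is not. This is the non-union theorem of Bārzdiņš [Bar74] and Blum and Blum [BB75].

Refutation offers a way around this limitation. Mukouchi and Arikawa [MA93], followed by Lange and Watson [LW94], studied machines that reject inputs from outside their class. Jain [Jai98] extended the study to r.e. languages and let the machine choose between identifying and refuting such an input. One of his reasons for wanting refutation is that a refuted input can be given to a second machine. He also asked for characterizations of the resulting criteria. Weaker forms of refutation include *refutation in the limit*, where the machine converges to a refutation symbol [JKWZ03, MS03], and *reliability*, where it signals failure by diverging [Min76, BB75].

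We ask whether refutation is *necessary* for this purpose. Suppose that a class can be added to whatever another machine, the *partner*, learns. Must the class have a learner that signals its own failures?

The closest earlier work is that of Jain, Kötzing and Stephan [JKS16]. They asked which classes have a learnable union with every learnable class. They showed that the effective and noneffective versions of this property differ, and that refutation in the limit suffices for the effective one. To our knowledge no characterization was known. We prove the following, where a *confident* machine is one that converges on every recursive function.

1. A class can be added to every learnable class, relative to every oracle, iff it has a reliable learner and a confident learner (Theorem 7). The combined machine may depend arbitrarily on the partner and may read the partner's oracle. It follows nevertheless that a single algorithm, seeing only the data and the partner's conjectures, works for all partners.
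2. If the partner may use an arbitrary hypothesis space, the exact condition is refutation in the limit (Theorem 12). For texts, refutation in the limit is already forced by the ability to add one language effectively (Theorem 14).
3. For functions and recursive partners, effective combination implies confidence but not reliability (Proposition 15 and Theorem 18). Thus the sufficient condition of [JKS16] is not necessary. The noneffective property is $\Pi_5$-complete (Theorem 19), which rules out a characterization like the one in item 1.

The self-describing functions have a confident learner but no reliable one. The functions of finite support have a reliable learner but no confident one. Item 1 says that, once oracles are allowed, the two classes of the original non-union theorem exhibit the only two obstacles to forming unions.

The main proof adapts the forcing of Kumabe and Slaman, together with the compactness argument used for it by Shore and Slaman [SS99]. The overall pattern has a precedent in computable structure theory, where relative computable categoricity has a characterization by forcing [AKMS89] and an index set computation excludes one for the unrelativized notion [DKL+15].

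## 2 Preliminaries

We follow [Rog67] and [Jai98] for notation. $N$ is the set of natural numbers, $\mathcal R$ the set of total recursive functions, and $\mathbf K$ the halting set. The numbering $\varphi$ is acceptable, $W_e$ is the domain of $\varphi_e$, and $W_{e,n}$ is the part of it enumerated in $n$ steps. $D_d$ is the finite set with canonical index $d$. The symbol $\subset$ denotes proper inclusion.

For an infinite sequence $X$, $X[n]$ is its initial segment of length $n$. We write $\preceq$ for the initial segment relation and $\diamond$ for concatenation. A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numerical entries, content$(T)$, is $L$.

A *machine* is a total recursive map from finite sequences to $N\cup\{\perp\}$. An output of $\perp$ may later be withdrawn. We take $\varphi_\perp$ to be the empty function. By the usual slowing down of computations, there is a recursive list $\mathbf M_0,\mathbf M_1,\ldots$ of machines in which, given a program for a machine, we can find one with the same limiting behaviour on every input. For the same reason we take oracle machines to be total for every oracle. Their hypotheses are ordinary programs, without an oracle.

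**Definition 1** [Gol67]

(a) $\mathbf M$ *identifies* $f\in\mathcal R$ iff the sequence $\mathbf M(f[n])$ converges to a program for $f$. The set of these $f$ is $\mathbf{Ex}(\mathbf M)$.

(b) $\mathbf M$ *identifies* an r.e. language $L$ iff on every text for $L$ it converges to an $e$ with $W_e=L$. The set of these $L$ is $\mathbf{TxtEx}(\mathbf M)$.

(c) $\mathbf{Ex}$ is the collection of classes $\mathcal S\subseteq\mathcal R$ all of whose members are identified by one machine. $\mathbf{Ex}[A]$ is defined likewise for machines with oracle $A$.

The next definition restricts behaviour outside the class being learned. The letter **W**, for weak, indicates that only recursive functions are considered.

**Definition 2** [Min76, BB75, OSW86, JKWZ03, MS03]

(a) $\mathcal S\in\mathbf{WRel}$ iff some machine identifies $\mathcal S$ and diverges on each $f\in\mathcal R$ that it does not identify. Such a machine is *reliable*.

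(b) $\mathcal S\in\mathbf{WConf}$ iff some machine identifies $\mathcal S$ and converges on each $f\in\mathcal R$. Such a machine is *confident*.

(c) $\mathcal S\in\mathbf{LimRef}$ iff some machine identifies $\mathcal S$ and converges to $\perp$ on each $f\in\mathcal R$ that it does not identify.

(d) $\mathcal L\in\mathbf{TxtLimRef}$ iff some machine identifies $\mathcal L$ and, on each text for an r.e. language, converges to a correct grammar or to $\perp$.

To *patch* a machine on a finite set $Z\subseteq\mathcal R$, output a fixed program for the first member of $Z$ consistent with the input, and follow the original machine if there is none. The patched machine identifies $Z$. Its limiting behaviour on other functions is unchanged.

We will usually describe a machine by giving its *certificates* and their *values*, as in the following standard fact.

**Proposition 3** *Suppose that "$c$ is a certificate for $X$" is a $\Sigma_2$ predicate of a number $c$ and an infinite sequence $X$. Suppose that each $c$ has a recursively given value in $N\cup\{\perp\}$. Then there is a machine with the following properties.*

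*(a) If $X$ has a certificate, the machine converges on $X$ to the value of one of its certificates, up to equivalence of programs.*

*(b) If $X$ has no certificate and no value is $\perp$, the machine diverges on $X$.*

PROOF. Write the predicate as $(\exists t)(\forall s)Q(c,t,X[s])$ with $Q$ recursive. On input $X[n]$, choose the least $\langle c,t\rangle\le n$ such that $Q(c,t,X[s])$ holds for all $s\le n$. If there is none, choose the pair with code $n$. Output the value of $c$, padded injectively with $\langle c,t\rangle$ if it is a program. The chosen pair converges to the least true witness if one exists, and tends to infinity otherwise. ∎

We also need two familiar facts about effectively closed sets. The first is compactness, and the second is Kreisel's basis theorem.

**Proposition 4** *Let $P(c,f)$ be a set of $k$-tuples of infinite binary sequences, where $k$ is computed from $c$. Suppose that $P(c,f)$ is $\Pi^0_1$ in $f$, uniformly in $c$ and $f$.*

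*(a) "$P(c,f)\neq\emptyset$" is a $\Pi_1$ predicate of $c$ and $f$.*

*(b) If $f$ is recursive and $P(c,f)\neq\emptyset$, then $P(c,f)$ has a $\mathbf K$-recursive member.*

## 3 Combining Learners

Parts (a) and (b) of the following definition are from [JKS16].

**Definition 5** Let $\mathcal S\subseteq\mathcal R$.

(a) $\mathcal S\in\mathbf{Un}$ (*unionable*) iff $\mathcal S\cup\mathcal S'\in\mathbf{Ex}$ for every $\mathcal S'\in\mathbf{Ex}$.

(b) $\mathcal S\in\mathbf{CUn}$ (*constructively unionable*) iff there is a recursive $h$ such that $\mathbf M_{h(i)}$ identifies $\mathcal S\cup\mathbf{Ex}(\mathbf M_i)$ for every $i$.

(c) $\mathcal S\in\mathbf{RUn}$ (*relatively unionable*) iff $\mathcal S\cup\mathcal S'\in\mathbf{Ex}[A]$ for every $A$ and every $\mathcal S'\in\mathbf{Ex}[A]$.

(d) $\mathcal S\in\mathbf{BUn}$ (*black-box unionable*) iff one machine does the following. For every map $\mathbf B$ from finite sequences to $N\cup\{\perp\}$, recursive or not, and every $f\in\mathcal S\cup\mathbf{Ex}(\mathbf B)$, it converges to a program for $f$ on the sequence of pairs $(f(n),\mathbf B(f[n]))$.

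Clearly $\mathbf{BUn}$ is contained in both $\mathbf{CUn}$ and $\mathbf{RUn}$, and these are contained in $\mathbf{Un}$.

In Definition 5 the partner's hypotheses can be run. We also consider partners with names of their own. A *hypothesis space* is any sequence $\psi_0,\psi_1,\ldots$ of partial recursive functions, with no effectivity assumed. To identify $f$ *in* $\psi$ is to converge to a $j$ with $\psi_j=f$. In the space $\varphi\oplus\psi$, the number $2e$ denotes $\varphi_e$ and $2j+1$ denotes $\psi_j$.

**Definition 6** $\mathcal S\in\mathbf{HUn}$ iff the following holds for every oracle $A$ and hypothesis space $\psi$. Whenever an $A$-recursive machine identifies $\mathcal S'$ in $\psi$, some $A$-recursive machine identifies $\mathcal S\cup\mathcal S'$ in $\varphi\oplus\psi$.

## 4 Results

Our main result is the following characterization.

**Theorem 7** $\mathbf{RUn}=\mathbf{BUn}=\mathbf{WRel}\cap\mathbf{WConf}$.

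It follows from Proposition 8 and Theorem 9 below.

### 4.1 Sufficiency

The proof in this direction uses amalgamation of programs, as in [CS83].

**Proposition 8** $\mathbf{WRel}\cap\mathbf{WConf}\subseteq\mathbf{BUn}$.

PROOF. Let $\mathbf R$ be a reliable machine and $\mathbf C$ a confident machine for $\mathcal S$. Given $f$ and the conjectures of a partner $\mathbf B$ on $f$, we use two kinds of certificates.

1. A number $e$ to which $\mathbf R$ converges on $f$. Its value is $e$.
2. A triple $(u,v,D)$ such that $\mathbf C$ and $\mathbf B$ converge on $f$ to $u$ and $v$ respectively, and $D$ is the set of $e\in\{u,v\}\cap N$ with $\varphi_e\subseteq f$. Its value is a program that runs the members of $D$ in parallel and returns the first answer.

Both conditions are $\Sigma_2$. Let $f\in\mathcal S\cup\mathbf{Ex}(\mathbf B)$. If $f\in\mathcal S$, it has a certificate of the first kind. If $f\in\mathbf{Ex}(\mathbf B)$, it has one of the second kind, by confidence.

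Values of the first kind are correct by reliability. Values of the second kind are correct because one of $u,v$ computes $f$, and no member of $D$ gives a wrong answer. Now apply Proposition 3. ∎

### 4.2 Necessity

The next theorem gives $\mathbf{RUn}\subseteq\mathbf{WRel}\cap\mathbf{WConf}$. It also shows that a single partner tests all the classes $\mathbf{Ex}(\mathbf M_i)$ at once.

**Theorem 9** *Let $\mathfrak S$ be a countable collection of subclasses of $\mathcal R$. There are an oracle $G$ and a class $\mathcal G\in\mathbf{Ex}[G]$ such that, for all $\mathcal S\in\mathfrak S$,*
$$\mathcal S\cup\mathcal G\in\mathbf{Ex}[G]\quad\Longrightarrow\quad\mathcal S\in\mathbf{WRel}\cap\mathbf{WConf}.$$

PROOF. We build $G$ generically. If a machine with oracle $G$ learns the union, then some condition of the construction guarantees this. From that condition we extract two machines that use no oracle.

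*The partner.* Code a function $f$ by the binary sequence $\hat f=0^{f(0)}1\,0^{f(1)}1\cdots$, and code finite sequences in the same way. A *label* is a pair $(\rho,e)$, where $\rho$ is a binary string and $e$ is a program. It *lies on* a binary sequence $Y$ if $\rho\preceq Y$. A *list* is a finite sequence of labels, and $G$ will be an infinite sequence of labels.

On input $\sigma$, the machine $\mathbf B^G$ inspects the first $|\sigma|$ labels of $G$. It outputs the program of the last of these that lies on $\hat\sigma$, or $0$ if there is none. Thus, if $G$ has a last label lying on $\hat f$, then $\mathbf B^G$ converges on $f$ to the program of that label. Let $\mathcal G=\mathbf{Ex}(\mathbf B^G)$.

*Conditions.* Let $F$ be a finite set of infinite binary sequences. Write $\alpha\preceq_F\beta$ if $\alpha\preceq\beta$ and no label of $\beta$ after $\alpha$ lies on a member of $F$. A *condition* is a triple $p=(\alpha,F,E)$ such that

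- $\alpha$ is a list,
- $F$ is a finite set of $\mathbf K$-recursive infinite binary sequences, and
- $E$ is a finite subset of $\mathcal R$ with $\hat g\notin F$ for all $g\in E$.

A condition $(\beta,F',E')$ *extends* $p$ if $\alpha\preceq_F\beta$, $F\subseteq F'$ and $E\subseteq E'$. An infinite sequence $G$ *meets* $p$ if $\alpha\preceq_F G$. Intuitively, members of $F$ receive no more labels, while members of $E$ always remain open to new labels.

Since $F$ is finite, some label lies on none of its members. So every condition has extensions with longer lists and is met by some infinite sequence.

The condition $p$ *teaches* $f$ if $\hat f\in F$ and $\alpha$ has a label on $\hat f$, the last of which carries a program for $f$. Then $\mathbf B^G$ identifies $f$ for every $G$ meeting $p$. We will use the following observation.

(T) If $f\in\mathcal R-E$ and $\hat f\notin F$, then some extension of $p$ teaches $f$.

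To see this, append a label $(\hat f[n],e)$, with $\varphi_e=f$ and $n$ so large that the label lies on no member of $F$. Then add $\hat f$ to $F$.

*Forcing.* Let $\mathbf M$ be an oracle machine. For a list $\gamma$, write $\mathbf M^\gamma(\sigma){\downarrow}$ if the computation halts and queries only positions within $\gamma$. The pair $(\alpha,F)$ *locks $\mathbf M$ on $f$ to $v$ from $m$* if there are no $\gamma$ and $n\ge m$ such that
$$\alpha\preceq_F\gamma\quad\text{and}\quad\mathbf M^\gamma(f[n]){\downarrow}\ne v .$$
A condition $(\alpha,F,E)$ *forces* $\mathbf M(f)=v$ if this holds for some $m$. In that case $\mathbf M^G$ converges on $f$ to $v$ for every $G$ meeting the condition. Hence a condition forces at most one value. Its extensions force the same value.

Fix $\mathbf M$ and $\mathcal S$. A condition $q$ *requires* $f$ if $f\in\mathcal S$ or $q$ teaches $f$. Call $q$ *bad* if it requires some $f$ such that no extension of $q$ forces $\mathbf M(f)=v$ with $\varphi_v=f$. Call $p$ *good* if it has no bad extension, where $p$ counts as an extension of itself.

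Choose conditions $p_0,p_1,\ldots$, each extending the previous one and having a longer list, so that the following hold.

(G1) For each $\mathbf M$ and each $\mathcal S\in\mathfrak S$, some $p_i$ is good or bad for $\mathbf M$ and $\mathcal S$.

(G2) For each $\mathbf M$, $f\in\mathcal R$, $v$ and $m$, there is a $p_i=(\alpha,F,E)$ such that either $(\alpha,F)$ locks $\mathbf M$ on $f$ to $v$ from $m$, or $\mathbf M^\alpha(f[n]){\downarrow}\neq v$ for some $n\ge m$.

There are countably many requirements. By the definitions, each can be met by extending any given condition. Let $G$ be the union of the lists of the $p_i$. Then $G$ meets every $p_i$.

Now suppose that $\mathcal S\in\mathfrak S$ and that $\mathbf M^G$ identifies $\mathcal S\cup\mathcal G$.

**Claim 10** *Some condition is good for $\mathbf M$ and $\mathcal S$.*

PROOF. Otherwise, by (G1), some $p_i$ is bad, with witness $f$. Since $p_i$ requires $f$, we have $f\in\mathcal S\cup\mathcal G$. So there are $m$ and a program $v$ for $f$ such that $\mathbf M^G(f[n])=v$ for all $n\ge m$. By (G2), some $p_j$ forces $\mathbf M(f)=v$. Then $p_{\max(i,j)}$ is an extension of $p_i$ that forces this, a contradiction. □

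Fix a good condition $p=(\alpha,F,E)$. Since forced values are unique and persist under extension, we have:

($*$) If $q$ extends $p$, requires $f$ and forces $\mathbf M(f)=v$, then $\varphi_v=f$.

*Certificates.* A machine cannot search through conditions, because they contain infinite objects. We therefore record only the number of these objects. Consider tuples $c=(\beta,k,r,m,v)$, where $\beta$ is a list with $\alpha\preceq_F\beta$ and $k,r,m,v\in N$. The value of $c$ is $v$. Let $P(c,f)$ be the set of all $k$-tuples $(Y_1,\ldots,Y_k)$ of infinite binary sequences such that

(i) $(\beta,\{Y_1,\ldots,Y_k\})$ locks $\mathbf M$ on $f$ to $v$ from $m$, and

(ii) no $Y_i$ begins with $\hat g[r]$ for any $g\in E$.

Let $P^*(c,f)$ consist of those tuples in $P(c,f)$ for which also

(iii) no $Y_i$ begins with $\hat f[r]$.

Call $c$ a *weak certificate* for $f$ if $P(c,f)\neq\emptyset$, and a *strong certificate* for $f$ if $P^*(c,f)\ne\emptyset$.

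A failure of (i) is witnessed by a list $\gamma$, a halting computation, and finitely many bits of the $Y_i$ showing that the new labels of $\gamma$ do not lie on them. So $P(c,f)$ and $P^*(c,f)$ are uniformly $\Pi^0_1$ in $f$. The relation $\alpha\preceq_F\beta$ is $\mathbf K$-recursive in $\beta$. By Proposition 4(a), both notions of certificate are therefore $\Sigma_2$. Neither refers to $G$.

Let $Z$ be the finite set $E\cup\{f\in\mathcal R\mid\hat f\in F\}$.

**Claim 11** *Let $f\in\mathcal R-Z$.*

*(a) $f$ has a weak certificate.*

*(b) If $f\in\mathcal S$, then $f$ has a strong certificate.*

*(c) If $f\in\mathcal S$, the value of every weak certificate for $f$ is a program for $f$.*

*(d) The value of every strong certificate for $f$ is a program for $f$.*

PROOF. (a) By (T), some extension of $p$ teaches $f$. As $p$ is good, a further extension $(\beta,F',E')$ locks $\mathbf M$ on $f$ to some $v\in N$ from some $m$. Choose $r$ so large that no member of $F'$ begins with $\hat g[r]$ for any $g\in E'$. Put $c=(\beta,\mathrm{card}(F'),r,m,v)$. Any enumeration of $F'$ belongs to $P(c,f)$.

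(b) The triple $(\alpha,F,E\cup\{f\})$ is a condition that extends $p$ and requires $f$. Continue from it as in (a). Now $f\in E'$, so (iii) holds as well.

(c) Let $c=(\beta,k,r,m,v)$ be a weak certificate. By Proposition 4(b), $P(c,f)$ has a $\mathbf K$-recursive member $(Y_1,\ldots,Y_k)$. By (ii),
$$q=(\beta,\;F\cup\{Y_1,\ldots,Y_k\},\;E)$$
is a condition. It extends $p$, and by (i) it forces $\mathbf M(f)=v$. Since $f\in\mathcal S$, ($*$) gives $\varphi_v=f$.

(d) Define $q$ as in (c), using a $\mathbf K$-recursive member of $P^*(c,f)$. By (iii) and $f\notin Z$, we have $\hat f\notin F\cup\{Y_1,\ldots,Y_k\}$ and $f\notin E$. By (T), some extension of $q$ teaches $f$. It still forces $\mathbf M(f)=v$, so ($*$) gives $\varphi_v=f$. □

Apply Proposition 3 to the weak certificates and patch the resulting machine on $Z$. By (a) and (c), it is confident and identifies $\mathcal S$. Do the same with the strong certificates. By (b) and (d), this second machine is reliable and identifies $\mathcal S$. ∎

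### 4.3 Refutation in the Limit

Proposition 8 runs the partner's programs. The next theorem shows that, without this possibility, the only way to combine learners is to refute and then defer to the partner.

**Theorem 12** $\mathbf{HUn}=\mathbf{LimRef}$.

PROOF. Suppose a machine witnesses $\mathcal S\in\mathbf{LimRef}$. When it outputs $e\in N$, output $2e$. When it outputs $\perp$, output the partner's current conjecture, translated into $\varphi\oplus\psi$. This identifies the union.

Conversely, let $\mathcal S\in\mathbf{HUn}$. We repeat the construction of Theorem 9 for this one class, with the following changes.

- Labels are just binary strings. $\mathbf B^G$ outputs the *position* in $G$ of the label it selects.
- A condition is a triple $(\alpha,F,\eta)$, with $\alpha$ and $F$ as before and $\eta$ a partial map from the positions of $\alpha$ to $\mathcal R-\mathcal S$. An extension must extend $\eta$.
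- The condition teaches $f$ if $\hat f\in F$ and $\eta(j)=f$, where $j$ is the position of the last label of $\alpha$ on $\hat f$.
- A number $v$ *names* $f$ in the condition if $v=2e$ and $\varphi_e=f$, or if $v=2j+1$ and $\eta(j)=f$.
- A condition is bad if it requires some $f$ such that no extension forces $\mathbf M(f)=v$ for a $v$ naming $f$ in that extension.

Choose $p_0,p_1,\ldots$ satisfying (G1) and (G2), and define $G$ as before. Let $\psi_j=\eta(j)$ if some $p_i$ defines $\eta(j)$, and let $\psi_j$ be empty otherwise. Let $\mathcal G$ be the class identified by $\mathbf B^G$ in $\psi$. It contains every function taught by some $p_i$.

By assumption, some $\mathbf M^G$ identifies $\mathcal S\cup\mathcal G$ in $\varphi\oplus\psi$. A correct $(\varphi\oplus\psi)$-hypothesis for $f$ names $f$ in all sufficiently late $p_i$. So the proof of Claim 10 gives a good condition $p=(\alpha,F,\eta)$. In place of ($*$) we obtain:

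($**$) If $q$ extends $p$, requires $f$ and forces $\mathbf M(f)=v$, then either $v=2e$ with $\varphi_e=f$, or $v$ is odd and $f\notin\mathcal S$.

Call $(\beta,k,m,v)$ a certificate for $f$ if $\alpha\preceq_F\beta$, some label of $\beta$ after $\alpha$ lies on $\hat f$, and some $k$-tuple satisfies (i). This is again a $\Sigma_2$ predicate. The value of the certificate is $e$ if $v=2e$, and $\perp$ if $v$ is odd. Let $Z=\{f\in\mathcal R\mid\hat f\in F\}$, and let $f\in\mathcal R-Z$.

First, $f$ has a certificate. Append to $\alpha$ a label lying on $\hat f$ and on no member of $F$. If $f\notin\mathcal S$, also add $\hat f$ to $F$ and map the new position to $f$. The resulting condition requires $f$. Since $p$ is good, some further extension forces a value $v\in N$ for $\mathbf M(f)$, and this extension supplies a certificate.

Second, let $(\beta,k,m,v)$ be any certificate for $f$. Choose $\mathbf K$-recursive $Y_1,\ldots,Y_k$ satisfying (i). Let $j$ be the position of the last label of $\beta$ on $\hat f$. This label comes after $\alpha$, so $\eta(j)$ is undefined. Put $\eta'=\eta$ if $f\in\mathcal S$, and $\eta'=\eta\cup\{(j,f)\}$ otherwise. Then
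$$(\beta,\;F\cup\{\hat f,Y_1,\ldots,Y_k\},\;\eta')$$
extends $p$, requires $f$ and forces $\mathbf M(f)=v$. By ($**$), either the value of the certificate is a program for $f$, or the value is $\perp$ and $f\notin\mathcal S$.

Proposition 3, followed by patching on $Z$, gives $\mathcal S\in\mathbf{LimRef}$. ∎

Theorems 7 and 12 also hold for recursive languages presented by informants, with partner classes and the requirements of Definition 2 restricted to recursive languages. One uses the characteristic function in place of $\hat f$. In Proposition 8 one takes the union of those grammars that enumerate no negative example.

The conditions in the two theorems are different.

**Theorem 13** $\mathbf{LimRef}\subset\mathbf{WRel}\cap\mathbf{WConf}$.

PROOF. For the inclusion, replace $\perp$ by the length of the input to obtain reliability, and by $0$ to obtain confidence.

For strictness we define a partial recursive function $\theta_c$ uniformly in $c$. Let $\sigma_0$ be the sequence with the single entry $c$.

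Stage $s$

1. Extend $\theta_c$ to agree with $\sigma_s$. Let $v=\mathbf M_c(\sigma_s)$. If $v=\perp$, let $a=0$ and go to step 3.
2. Search in parallel for a $t$ with $\mathbf M_c(\sigma_s\diamond0^t)\ne v$, and for a computation $\varphi_v(|\sigma_s|)=0$. If the first is found first, let $\sigma_{s+1}=\sigma_s\diamond 0^t$ and end the stage. If the second is found first, let $a=1$ and go to step 3.
3. For $t=0,1,\ldots$, extend $\theta_c$ to $\sigma_s\diamond a\diamond0^t$, until the output of $\mathbf M_c$ on this sequence differs from $v$. Let $\sigma_{s+1}$ be that sequence.

End stage $s$

Let $\mathcal S$ consist of those $\theta_c$ that are total and have finite support. Conjecturing $\theta_{f(0)}$ shows $\mathcal S\in\mathbf{WConf}$. Conjecturing a canonical program for the extension of the input by zeros shows $\mathcal S\in\mathbf{WRel}$. Suppose that $\mathbf M_c$ witnesses $\mathcal S\in\mathbf{LimRef}$.

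*Case 1: Every stage ends.* Then $\theta_c\in\mathcal R$ and $\mathbf M_c$ diverges on it.

*Case 2: Stage $s$ does not end.* If $v=\perp$, then $\mathbf M_c$ converges to $\perp$ on $\theta_c=\sigma_s\diamond0^\infty\in\mathcal S$. If $v\neq\perp$, then $\mathbf M_c$ converges to a wrong program. This happens on $\sigma_s\diamond0^\infty$ if the stage stays in step 2, and on $\sigma_s\diamond1\diamond0^\infty$ if it reaches step 3.

Both cases contradict the choice of $\mathbf M_c$. ∎

For texts, refutation in the limit is forced without oracles or new hypothesis spaces. In the next theorem the $\mathbf M_i$ read texts.

**Theorem 14** *The following are equivalent for a class $\mathcal L$ of r.e. languages.*

*(a) $\mathcal L\in\mathbf{TxtLimRef}$.*

*(b) For some recursive $h$ and all $i$, $\mathbf M_{h(i)}$ identifies $\mathcal L\cup\mathbf{TxtEx}(\mathbf M_i)$.*

*(c) For some recursive $h$ and all $i$, $\mathbf M_{h(i)}$ identifies $\mathcal L\cup\{W_i\}$.*

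PROOF. For (a)$\Rightarrow$(b), copy the partner whenever the refuting machine outputs $\perp$. For (b)$\Rightarrow$(c), use partners with constant output.

Assume (c). By the recursion theorem with parameters, there is a recursive $g$ such that $W_{g(e)}$ is enumerated as follows. Here $\mathbf H_e=\mathbf M_{h(g(e))}$, and $\sigma_0$ is the empty sequence.

Stage $s$

1. Enumerate content$(\sigma_s)$ into $W_{g(e)}$.
2. Search for $\tau\succeq\sigma_s$ with content$(\tau)\subseteq W_e$ and $\mathbf H_e(\tau)\neq\mathbf H_e(\sigma_s)$. Let $\sigma_{s+1}$ be the first one found.

End stage $s$

If every stage ended, $\mathbf H_e$ would diverge on a text for $W_{g(e)}$, contrary to (c). So there is a last $\sigma_s$, which we call $\sigma^e$. The relation $\sigma=\sigma^e$ is $\Sigma_2$.

The machine $\mathbf H_e$ is constant on the extensions of $\sigma^e$ with content in $W_e$. In particular it converges to $\mathbf H_e(\sigma^e)$ on $\sigma^e\diamond\#^\infty$, which is a text for $W_{g(e)}$. Hence $\mathbf H_e(\sigma^e)$ is a grammar for content$(\sigma^e)$.

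We use two kinds of $\Sigma_2$ certificates for a text $T$.

1. A finite set equal to content$(T)$. Its value is a grammar for that set.
2. A pair $(e,\sigma^e)$ such that content$(\sigma^e)\subset$ content$(T)$, and $\mathbf H_e$ is constant on the extensions of $\sigma^e$ with content in content$(T)$. Its value is $\perp$.

A text for a finite language has a certificate of the first kind. A text for an infinite $W_e$ has the certificate $(e,\sigma^e)$.

If $T$ has a certificate of the second kind, then $\mathbf H_e$ converges on $\sigma^e\diamond T$ to a grammar for a proper subset of content$(T)$. Since $\mathbf H_e$ identifies $\mathcal L$, it follows that content$(T)\notin\mathcal L$. Proposition 3 now gives (a). ∎

## 5 A Variation with Recursive Partners

We return to functions and ask what remains of Theorem 7 when all partners are recursive. For effective combination, confidence remains necessary, even if only single functions are to be added.

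**Proposition 15** $\mathbf{CUn}\subseteq\mathbf{WConf}$.

PROOF. Let $\mathcal S\in\mathbf{CUn}$. From $e$ we can compute a machine $\mathbf H_e$ that identifies $\mathcal S$, and also identifies $\varphi_e$ if it is total. Call $(e,v)$ a certificate for $f$, with value $v\in N$, if $\mathbf H_e$ converges on $f$ to $v$. Every $f\in\mathcal R$ has a certificate, and for $f\in\mathcal S$ all values are correct. Apply Proposition 3. ∎

To show that reliability is no longer necessary, we will diagonalize within sets of functions on which given partners must fail.

A *tree of width $w$ with root $\sigma$* is a recursive sequence of finite sets $U_n$, $n\geq|\sigma|$, given by canonical indices, such that

- $U_{|\sigma|}=\{\sigma\}$,
- $U_n$ contains between $1$ and $w$ sequences, all of length $n$, and
- each member of $U_{n+1}$ extends a member of $U_n$.

We call $U_n$ *level* $n$ and its members *nodes*. A *branch* is an $f$ with $f[n]\in U_n$ for all $n\ge|\sigma|$. By König's lemma there are between $1$ and $w$ branches.

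If exactly one branch passes through a node $\tau$, a program for it can be computed from $\tau$ and the tree. On input $x$, the program waits for a level beyond $x$ and $|\tau|$ at which all nodes extending $\tau$ agree at $x$. In particular, all branches are recursive.

The following lemma is a form of diagonalization against teams of machines (compare [Smi82]).

**Lemma 16** *From a finite set $J$ and a sequence $\sigma$ one can compute a tree $U(J,\sigma)$ of width $(\mathrm{card}(J)+1)!$ with root $\sigma$, no branch of which is identified by any $\mathbf M_i$ with $i\in J$.*

PROOF. We use recursion on $k=\mathrm{card}(J)$. For $k=0$, take the initial segments of $\sigma\diamond0^\infty$.

Let $J=\{i_1,\ldots,i_k\}$ with $k\geq1$. The tree is built in rounds. A round starts at a node $\rho$, initially $\sigma$. The next level consists of the nodes $\rho\diamond a$ for $a\le k$. Each of these starts a *track* $a$, in phase $1$, with root $\rho\diamond a$. A track in phase $t$ with root $\tau$ follows the tree $U(J-\{i_t\},\tau)$. After level $n>|\rho|$ has been defined, do the following.

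1. Discard each track $a$ such that $\varphi_{\mathbf M_i(\rho)}(|\rho|)=a$ within $n$ steps for some $i\in J$.
2. For each remaining track, in phase $t$ say, look for its least node $\tau$ on level $n$ with $\mathbf M_{i_t}(\tau)\ne\mathbf M_{i_t}(\rho)$. If there is one and $t<k$, the track enters phase $t+1$ with root $\tau$. If there is one and $t=k$, the track *finishes at* $\tau$.
3. If some track finishes, abandon all tracks and start a new round at the least node where a track finished. Otherwise let level $n+1$ be the union of the levels $n+1$ of the trees followed by the remaining tracks.

Step 1 discards at most $k$ of the $k+1$ tracks of a round. So every level is nonempty and has at most $(k+1)\cdot k!$ nodes. Let $f$ be a branch.

*Case 1: There are infinitely many rounds.* In each round, $f$ passes through the starting node and through the nodes at which the $k$ phases of the chosen track ended. Thus each $\mathbf M_i$ with $i\in J$ changes its mind infinitely often on $f$.

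*Case 2: There is a last round, starting at $\rho$.* The track $a=f(|\rho|)$ is never discarded, and has a last phase $t$. By induction, no $\mathbf M_i$ with $i\in J-\{i_t\}$ identifies $f$. By step 2, $\mathbf M_{i_t}$ converges on $f$ to $\mathbf M_{i_t}(\rho)$. By step 1, this hypothesis does not give the value $a$ at $|\rho|$. ∎

Both remaining theorems use the following construction. Its parameters are finite sets $J^c_0\subseteq J^c_1\subseteq\cdots$ and a test on quadruples $(c,s,\sigma,\tau)$, all given recursively. For each $c$ it builds levels $V^c_n$ and a partial recursive function $\theta_c=\bigcup_s\sigma_s$. Let $\sigma_0$ have the single entry $c$, and let $V^c_1=\{\sigma_0\}$.

Stage $s$

1. For $n=|\sigma_s|+1,|\sigma_s|+2,\ldots$, let $V^c_n$ be the union of the levels $n$ of $U(J^c_s,\sigma_s\diamond0)$ and $U(J^c_s,\sigma_s\diamond1)$.
2. As soon as $(c,s,\sigma_s,\tau)$ passes the test for some $\tau\in V^c_n$, let $\sigma_{s+1}$ be the least such $\tau$ and end the stage.

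End stage $s$

All levels of $V^c$ are computable, uniformly in $c$. By Lemma 16, the following hold.

(V1) If every stage ends, $\theta_c$ is total and is the only branch of $V^c$.

(V2) If stage $s$ does not end, $\theta_c$ is not total and $V^c$ has at least two branches. All branches are recursive, and none is identified by any $\mathbf M_i$ with $i\in J^c_s$.

The class *produced* by the construction is $\{\theta_c\mid\theta_c\text{ is total}\}$. It is exactly the class identified by the machine that conjectures $\theta_{f(0)}$.

**Lemma 17** *From $i$ one can compute a machine that identifies $\mathbf{Ex}(\mathbf M_i)$ and every total $\theta_c$ with $i\in\bigcup_sJ^c_s$.*

PROOF. On input $f[n]$ with $n\ge2$, let $c=f(0)$ and let $s$ be the stage that defines $V^c_n$. If $f[n]\in V^c_n$ and $i\in J^c_s$, output a fixed program for $\theta_c$. On all other inputs, copy $\mathbf M_i$. This identifies the stated functions $\theta_c$.

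Let $f\in\mathbf{Ex}(\mathbf M_i)$. If the first clause applies only finitely often, the machine eventually copies $\mathbf M_i$ and succeeds. Otherwise $f$ is a branch of $V^c$, and $i\in J^c_s$ for some stage $s$ that is reached. By (V2) every stage then ends. By (V1) $f=\theta_c$, so the machine succeeds again. ∎

Thus a class can be added effectively to every recursive partner without admitting even the weakest of our forms of refutation.

**Theorem 18** $\mathbf{CUn}-\mathbf{WRel}\ne\emptyset$.

PROOF. Take $J^c_s=\{0,\ldots,s\}$ and the test $\mathbf M_c(\tau)\ne\mathbf M_c(\sigma)$. By Lemma 17, the class $\mathcal S$ produced is in $\mathbf{CUn}$.

Let $\mathbf M_c$ be reliable. If some stage for $c$ did not end, then by (V2) $\mathbf M_c$ would converge to the same output on two different recursive functions, which is impossible. So every stage ends. Then $\theta_c\in\mathcal S$, and $\mathbf M_c$ diverges on $\theta_c$. ∎

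Finally we determine the complexity of the noneffective property.

**Theorem 19** *The set $\{a\mid\mathbf{Ex}(\mathbf M_a)\in\mathbf{Un}\}$ is $\Pi_5$-complete.*

PROOF. The statement $\varphi_e\in\mathbf{Ex}(\mathbf M_a)$ says that $\varphi_e$ is total, that $\mathbf M_a$ converges on it, and that any limit is correct. These conditions are $\Pi_2$, $\Sigma_2$ and $\Pi_2$ respectively. Hence
$$(\forall i)(\exists l)(\forall e)\,[\varphi_e\in\mathbf{Ex}(\mathbf M_a)\cup\mathbf{Ex}(\mathbf M_i)\Rightarrow\varphi_e\in\mathbf{Ex}(\mathbf M_l)]$$
is $\Pi_5$.

For hardness, let $X$ be a $\Pi_5$ set. The set $\{e\mid W_e^{\mathbf K}\text{ is cofinite}\}$ is $\Sigma_4$-complete, and $\{e\mid W_e\text{ is finite}\}$ is $\Sigma_2$-complete (see [Soa87, Chapter IV], relativized to $\mathbf K$ for the first fact). Since membership in $W_e^{\mathbf K}$ is $\Sigma_2$, there is a recursive $g$ such that
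$$x\in X\iff(\forall j)\,[\,W_{g(x,j,m)}\text{ is finite for all but finitely many }m\,].$$

Given $x$, run the construction with the following parameters. For $c=\langle j,m,d\rangle$, let $J^c_s=\{0,\ldots,j\}$ for all $s$. Let $(c,s,\sigma,\tau)$ pass the test iff
$$d\le m,\qquad\mathrm{card}(W_{g(x,j,m),|\tau|})>s,\qquad(\exists l\in D_d)[\mathbf M_l(\tau)\neq\mathbf M_l(\sigma)].$$
Let $\mathcal S_x$ be the class produced. An index $a$ with $\mathbf{Ex}(\mathbf M_a)=\mathcal S_x$ can be computed from $x$. It remains to show that $\mathcal S_x\in\mathbf{Un}$ iff $x\in X$.

*Case 1: $x\in X$.* If $\theta_{\langle j,m,d\rangle}$ is total, then $d\le m$ and $W_{g(x,j,m)}$ is infinite. So for each $j$ only finitely many of these functions are total. Given $i$, the machine of Lemma 17 identifies $\mathbf{Ex}(\mathbf M_i)$ and all total $\theta_{\langle j,m,d\rangle}$ with $j\ge i$. Patch it on the finitely many remaining members of $\mathcal S_x$. Thus $\mathcal S_x\in\mathbf{Un}$.

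*Case 2: $x\notin X$.* Fix $j$ such that $W_{g(x,j,m)}$ is infinite for infinitely many $m$. Each $V^{\langle j,m,d\rangle}$ is a tree of width $w=2\cdot(j+2)!$.

For $1\le r\le w$, define a partner $\mathbf B_r$ by Proposition 3. A certificate for $f$ consists of $r$ distinct nodes on one level of $V^{f(0)}$. Each of them must have extensions on all later levels, and the first must be an initial segment of $f$. The value is the program, described before Lemma 16, for a unique branch through the first node. If $V^c$ has exactly $r$ branches, then each branch has a certificate, and each node of a certificate lies on exactly one branch. So $\mathbf B_r$ identifies all branches of such a $V^c$.

Suppose that $\mathcal S_x\in\mathbf{Un}$. For each $r$, choose $l_r$ such that $\mathbf M_{l_r}$ identifies $\mathcal S_x\cup\mathbf{Ex}(\mathbf B_r)$. Let $D_d=\{l_1,\ldots,l_w\}$. Choose $m\ge d$ with $W_{g(x,j,m)}$ infinite, and put $c=\langle j,m,d\rangle$.

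If every stage for $c$ ends, then $\theta_c\in\mathcal S_x$, and some $\mathbf M_{l_r}$ changes its mind infinitely often on it. This is impossible, so some stage $s$ does not end. By (V2), $V^c$ has exactly $r$ branches for some $r$ with $2\le r\le w$. The first two clauses of the test hold on all sufficiently high levels. So the third fails there, and $\mathbf M_{l_r}$ converges to $\mathbf M_{l_r}(\sigma_s)$ on every branch. But the branches are distinct members of $\mathbf{Ex}(\mathbf B_r)$, a contradiction. Thus $\mathcal S_x\notin\mathbf{Un}$. ∎

Consider any property of the form "there are machines that identify $\mathcal S$ and satisfy a given $\Pi_3$ condition on each recursive function". The properties in Definition 2(a)–(c), and their conjunctions, have this form. Every such property has a $\Sigma_4$ index set, so by Theorem 19 none of them characterizes $\mathbf{Un}$. The index set of $\mathbf{CUn}$ is also $\Sigma_4$, which recovers the separation of $\mathbf{CUn}$ from $\mathbf{Un}$ in [JKS16]. Altogether we have the following.

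**Corollary 20**
$$\mathbf{HUn}=\mathbf{LimRef}\;\subset\;\mathbf{WRel}\cap\mathbf{WConf}=\mathbf{BUn}=\mathbf{RUn}\;\subset\;\mathbf{CUn}\;\subset\;\mathbf{Un}.$$

## 6 Conclusions

Refutation was proposed in part so that one learner could hand its input to another. We have shown how much refutation this requires. Against partners of arbitrary computational power, reliability and confidence together are necessary and sufficient. Against partners with their own hypothesis spaces, and for effective combination on texts, the exact requirement is refutation in the limit. Against recursive partners for functions, refutation can be avoided, and the unionable classes then admit no description of the same kind.

Our forcing argument uses the recursiveness of the targets, both for patching and in Proposition 4(b). We do not know whether Theorem 7 extends to all r.e. languages presented by informants. We also do not know whether relative unionability for texts coincides with **TxtLimRef**, or what the corresponding characterization is for behaviourally correct learning.
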